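# Active covariance estimation without condition numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the covariance matrix of an $n$-dimensional Gaussian vector when each sample reveals at most $m$ variables, chosen by the observer. We give an active algorithm that learns all $\binom nk$ marginals of $k\le m$ variables to relative error $\epsilon$. It works for every positive definite covariance matrix, with a sample size polynomial in $n/m$, $k$, $\log n$ and $1/\epsilon$. Passive sub-sampling needs at least order $(n/m)^k$ samples, so the gain from adaptivity is exponential. For $m=k\le n/256$ and small $\epsilon$, we show that the optimal sample size is $\Theta(n^2k\log(n/k)/\epsilon^2)$, and we give nearly matching bounds for a limited number of batches.

There are two consequences. One unbiased procedure has nearly minimum variance, among all unbiased active procedures, at every covariance matrix simultaneously. Also, observing $d+1$ variables at a time is necessary and sufficient to learn Gaussian graphical models of degree $d$ without conditioning assumptions.

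## 1. Introduction

Let $x\sim N(0,\Sigma)$ take values in $\mathbb R^n$. We want to estimate $\Sigma$ when only $m$ coordinates of each sample can be read, as in a network where at most $m$ sensors operate at once.

Pavez and Ortega [1] proposed to select coordinates at random, update the selection probabilities after each batch, and remove the bias by reweighting. They bounded the error for fixed probabilities. In their experiments, the adaptive rule performed about as well as the same rule computed from the true $\Sigma$. This raises three questions. How much can adaptivity gain? How many batches does the gain require? Can a procedure that does not know $\Sigma$ match the best possible design?

The questions share an obstacle. Available error bounds are additive, whereas conditional variances, graph structure and Fisher information depend on inverses of submatrices of $\Sigma$. If a sum of ten standardized variables has variance $10^{-20}$, an additive bound says nothing about that variance at any practical sample size. A few joint observations of those ten variables would measure it. However, there are $\binom nk$ subsets of size $k$, and each may contain such a relation at its own scale.

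We show that an active procedure can learn all of these subsets while visiting few of them, at a cost that does not depend on the scales. The algorithm observes a random selection of the subsets that are still unresolved, and uses them to certify estimates for most of the others.

Section 2 discusses earlier work, and Section 3 defines the model and the estimators. Section 4 states the main bounds. Section 5 gives the algorithm and its two applications. Section 6 contains the proofs, and Section 7 concludes.

## 2. Related work

Additive bounds for covariance estimation with missing entries appear in [1–4], and [2] allows the sampling probabilities to depend on earlier batches. Converting these bounds to relative error costs the square of a condition number. Ghosh et al. [5] estimate the prediction error of subsets of variables, using either eigenvalue bounds or complete vectors. Weltz et al. [6] design experiments for variances of the form $u^\top\Sigma u$, with guarantees that depend on the ratio of the extreme variances. Two-stage designs approach the optimal Fisher information in general models [7], after a pilot stage whose length depends on the instance. Our sample sizes do not depend on $\Sigma$.

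With complete observations, Misra et al. [8] learn Gaussian graphical models without a condition number assumption; see also [9]. Active graph selection has mostly been studied with a budget on the total number of entries [10, 11], where the known minimax lower bounds match the passive ones [12]. The closest work is by Dasarathy [13], who introduced graph selection with a limit on the size of each observation. His algorithms can work with pairs of variables. Theorem 4 shows that such guarantees must involve parameters beyond the degree and the edge strength.

Several ingredients of our proofs come from elsewhere:

- Sampling unresolved objects and discarding those that can be inferred goes back to Clarkson [14], and was used for active classification in [15].
- Lemma 3 is the uniform sampling argument of Cohen et al. [16].
- Our test is a self-normalized version of the selection rule in [17], and our last stage uses the design of Kiefer and Wolfowitz [18].
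- The lower bounds use a Bayesian comparison in the spirit of [20], and an encoding of subset sums by determinants that appears in [21].

## 3. Problem formulation

### 3.1 Notation

Throughout, $2\le k\le m\le n$ and $N=\binom nk$. The letters $c,C$ denote positive universal constants. We write $\Sigma_S$ for a principal submatrix, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Symmetric matrices carry the trace inner product.

For $M\succ0$, let $\|E\|_M=\|M^{-1/2}EM^{-1/2}\|_F$. The expression $\|E\|_M^2=\operatorname{tr}(EM^{-1}EM^{-1})$ is monotone in each copy of $M^{-1}$. Hence, for $\tau\le1/2$,

$$\|M'-M\|_M\le\tau\ \Longrightarrow\ (1-\tau)M\preceq M'\preceq(1+\tau)M\ \text{ and }\ \|M'-M\|_{M'}\le2\tau. \tag{1}$$

### 3.2 Observations and loss

A *procedure with budget $m$* observes $x^{(t)}_{U_t}$ for $t=1,\dots,T$. The $x^{(t)}$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. Each set $U_t$ has at most $m$ elements, and may depend on earlier observations and on internal randomness.

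The procedure uses *$R$ batches* if its samples form $R$ consecutive groups, and all sets in a group are chosen before that group is observed. It is *passive* if $R=1$.

In [1], coordinates are selected independently and the budget holds on average. We allow dependent selections and enforce the budget on every sample. An average budget alone would permit occasional complete observations.

Our loss is

$$\operatorname{err}_k(\widehat\Sigma)=\max_{|S|=k}\|\widehat\Sigma_S-\Sigma_S\|_{\Sigma_S}.$$

When it is at most one, it equals, up to constant factors, the largest total variation error of a $k$-variable marginal [22]. If it is at most $\epsilon$, then $|u^\top(\widehat\Sigma-\Sigma)u|\le\epsilon\,u^\top\Sigma u$ for every $k$-sparse vector $u$.

### 3.3 Unbiased estimation

For $M\succ0$ indexed by a set $S$, let $W(M)$ be $M^{-1}$ padded with zeros to size $n\times n$. We associate with $M$ a positive semidefinite operator $K(M)$ on a space of dimension $D$, in one of two ways.

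- **Mode I** (any $m\ge k$). $K(M)$ is the map $E\mapsto W(M)EW(M)$ on symmetric matrices, and $D=n(n+1)/2$. Thus $\langle E,K(M)E\rangle=\|E_S\|_M^2$.
- **Mode II** ($m\ge2k$). $K(M)=W(M)$ acts on $\mathbb R^n$, and $D=n$.

In both modes,

$$M'\preceq2M\ \Longrightarrow\ K(M)\preceq4K(M'). \tag{2}$$

A *design* is a list of $k$-sets $S_l$, matrices $M_l\succ0$ indexed by them, and probabilities $\pi_l>0$, such that $F=\sum_l\pi_lK(M_l)$ is invertible. It is *calibrated* if $\Sigma_{S_l}\preceq2M_l$ for all $l$. The *leverage* of a matrix $M$ is

$$\lambda(M)=\operatorname{tr}\big(F^{-1}K(M)\big).$$

A design and an integer $b$ define an estimator $Z$.

In mode I, observe $S_l$ on $\lceil b\pi_l\rceil$ fresh samples. Let $C_l$ be their sample covariance, padded with zeros, and set

$$Z=F^{-1}\sum_l\pi_lK(M_l)C_l.$$

If every $M_l$ is the identity, this is entrywise inverse probability weighting, as in [1].

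In mode II, put $h=\lfloor m/(2k)\rfloor$. Let $A=h^{-1}F^{-1}\sum_{a=1}^hW(M_{l_a})$, with the $l_a$ drawn independently from $\pi$, and let $A'$ be an independent copy. The vectors $Ax$ and $A'x$ together depend on at most $m$ coordinates of $x$. Let $Z$ be the average of $b$ independent copies of the symmetric part of $(Ax)(A'x)^\top$.

**Lemma 1.** *The estimator $Z$ is unbiased. In mode I, if $\Sigma_{S_l}\preceq aM_l$ for all $l$, then $\operatorname{Cov}(Z)\preceq2a^2F^{-1}/b$. For a calibrated design, every $k$-set $S$ and every $M\succ0$ indexed by $S$,*

$$\mathbb E\|Z_S-\Sigma_S\|_M^2\le\begin{cases}8\lambda(M)/b&\text{in mode I},\\[2pt] 3\big(\operatorname{tr}(M^{-1}\Sigma_S)+2\lambda(M)/h\big)^2/b&\text{in mode II}.\end{cases}$$

The set $S$ need not belong to the design.

## 4. Estimation error

Given $0<\delta\le1/3$, put

$$\ell=k\log(en/k)+\log(1/\delta).$$

Then $\ell\ge\max(k,3)$ and $N/\delta\le e^\ell$.

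**Theorem 1.** *Let $0<\epsilon\le1$.*

*(a) There is a procedure with budget $m$ that, for every $\Sigma\succ0$, returns $\widehat\Sigma\succ0$ with $\operatorname{err}_k(\widehat\Sigma)\le\epsilon$ with probability at least $1-\delta$. It uses*

$$T\le C\Big(\frac{nk}{m}\Big)^2\ell\Big(\ell+\frac1{\epsilon^2}\Big)\quad\text{samples}.$$

*(b) For every integer $1\le R\le\ell$, the same guarantee is attained with budget $k$, $R$ batches, and $T\le CRn^2\ell\,(N/\delta)^{1/R}/\epsilon^2$.*

**Theorem 2.** *Let $\epsilon\le1/6$. Suppose that a procedure with budget $m$ attains $\operatorname{err}_k\le\epsilon$ with probability at least $2/3$ for every $\Sigma\succ0$.*

*(a) Always $T\ge c(n/m)^2/\epsilon^2$. If the procedure is passive, then*

$$T\ge \frac{c}{\epsilon^2}\binom nk\Big/\binom mk\ \ge\ \frac c{\epsilon^2}\Big(\frac nm\Big)^k.$$

*(b) If $m=k\le n/256$ and $\epsilon\le c/\sqrt n$, then $T\ge c\,n^2k\log(n/k)/\epsilon^2$.*

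*(c) If $m=k$ and the procedure uses $R$ batches, then $T\ge c\lfloor n/k\rfloor^{k/R}/R^2$.*

In the range of Theorem 2(b) we have $\ell=O(\epsilon^{-2})$ for $\delta=1/3$. The optimal sample size is therefore

$$\Theta\big(n^2k\log(n/k)/\epsilon^2\big).$$

For all other parameters with $\epsilon\le1/6$, Theorem 1(a) is optimal up to a factor polynomial in $k$ and $\log n$.

For example, take $m=n/4$, one of the budgets tested in [1], and constant accuracy. Then $O(k^4\log^2n)$ active samples suffice, while passive sampling needs order $4^k$. When $m=k\le\sqrt n$ and the accuracy is constant, polynomially many samples suffice exactly when there are $\Omega(k)$ batches.

The bound $c(n/m)^k/\epsilon^2$ also holds for independent Bernoulli sampling with any fixed probabilities summing to $m$. The hard matrices can be given unit diagonal, so computing the probabilities from the true variances, as in [1], does not avoid it.

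For $m\ge2k$, Theorem 1(a) extends to centered vectors with $\|u^\top x\|_{\psi_2}^2\le\sigma^2u^\top\Sigma u$ for all $u$, with $C$ depending on $\sigma$. Mode II uses Gaussianity only for a fourth moment bound and for Proposition 1 below, and both hold for such vectors.

## 5. Active covariance estimation

### 5.1 Learning which subsets to observe

Lemma 1 gives a good estimate of $\Sigma_S$ when $\lambda(\Sigma_S)$ is small. This condition involves the unknown matrix, so it has to be checked from data.

Fix an integer $L\ge D$ and an accuracy $\tau\le1/2$. Put

$$\omega=L\ \text{ in mode I},\qquad \omega=(Lk/m)^2\ \text{ in mode II}.$$

**The test.** Given a design, compute independent copies $Z^1,\dots,Z^{2J}$ of $Z$, with $J=\lceil C\ell\rceil$ and $b=\lceil C\omega/\tau^2\rceil$. Accept a $k$-set $S$, with estimate $\widehat M_S=M$, if some candidate $M\in\{Z_S^1,\dots,Z_S^J\}$ satisfies

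$$M\succ0,\qquad\lambda(M)\le32L,\qquad\|Z^i_S-M\|_M\le\tau/4\ \text{ for more than half of the } i>J.$$

Fix also a *covering family* of at most $D$ sets of size $k$. It covers all pairs of variables in mode I, and all variables in mode II. Including it in a design makes $F$ invertible.

**Algorithm 1.** Let $\mathcal U$ be the family of all $k$-sets. Repeat the following round $R$ times, stopping if $\mathcal U$ is empty.

1. Draw $L$ sets independently and uniformly from $\mathcal U$. Append the covering family, and give all listed sets equal weight.
2. For each distinct listed set, compute the sample covariance of $\lceil C\ell\rceil$ observations of it, and use this as $M_l$. In mode II, observe $\lfloor m/k\rfloor$ sets on each sample.
3. Run the test on fresh samples. Store the estimates of the accepted sets, and remove those sets from $\mathcal U$.

The sets observed in a round do not depend on the matrices $M_l$, so each round is a single batch.

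### 5.2 Matching the best design for the true covariance matrix

We return to the Frobenius loss of [1]. With $k=m$ and $K$ as in mode I, define

$$V_m(\Sigma)=2\min_\pi\ \operatorname{tr}\Big[\Big(\sum_{|S|=m}\pi_SK(\Sigma_S)\Big)^{-1}\Big], \tag{3}$$

where $\pi$ ranges over probability vectors. For complete observations, $V_n(\Sigma)=(\operatorname{tr}\Sigma)^2+\operatorname{tr}(\Sigma^2)$.

**Theorem 3.** *(a) Every unbiased procedure with budget $m$ satisfies $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\ge V_m(\Sigma)/T$ at every $\Sigma\succ0$.*

*(b) If $\epsilon\le1/2$ and $T\ge Cn^2m^2\log^2(n/\epsilon)/\epsilon^5$, there is one unbiased procedure with budget $m$ such that*

$$\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le(1+\epsilon)\,V_m(\Sigma)/T\qquad\text{for every }\Sigma\succ0.$$

Part (a) is the Cramér–Rao bound. The new statement is that it is nearly attained on the whole positive definite cone at a common, polynomial sample size.

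The gain over [1] can be of order $(n/m)^2$. Take $\Sigma=\mathbf 1\mathbf 1^\top+\eta I$ with $\eta\to0$. For any probabilities summing to $m$, the estimator of [1] has risk at least

$$\frac2T\sum_{i\ne j}\frac1{p_ip_j}\ge\frac{2n(n-1)}T\Big(\frac nm\Big)^2.$$

On the other hand, $x_ix_j=x_1^2+(x_i^2-x_1^2)+(x_ix_j-x_i^2)$. Each bracket involves two variables and has vanishing variance. Observing every pair once, and $x_1$ on all remaining samples, shows that $V_m(\Sigma)\le(2+o(1))n^2$.

### 5.3 Graphical model selection

Let $\Theta=\Sigma^{-1}$. Write $\mathcal G(d,\kappa)$ for the models whose graph $\{ij:i\ne j,\ \Theta_{ij}\ne0\}$ has degree at most $d$ and satisfies $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge.

**Theorem 4.** *Let $1\le d<n$ and $\kappa\le1/4$. Consider recovering the graph with probability at least $2/3$ for every model in $\mathcal G(d,\kappa)$.*

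*(a) If $m\le d$, no finite sample size suffices.*

*(b) If $m\ge d+1$, then $C(n/m)^2d^3\log n\,(d\log n+\kappa^{-4})$ active samples suffice. If $m\ge2d+1$, the term $\kappa^{-4}$ can be replaced by $\kappa^{-2}$.*

*(c) Every procedure needs $c(n/m)^2\kappa^{-2}$ samples, and every passive procedure needs $c(n/m)^{d+1}\kappa^{-2}$.*

## 6. Proofs

We use two published results.

**Proposition 1** ([23, Theorem 4.6.1]). *Let $0<\tau<1$. The sample covariance of at least $C(k+u)/\tau^2$ independent $N(0,M)$ vectors in $\mathbb R^k$ lies between $(1-\tau)M$ and $(1+\tau)M$ with probability at least $1-2e^{-u}$.*

**Proposition 2** ([19, Theorem 3]). *For positive semidefinite $D\times D$ matrices $B_i$ and $0<\tau<1$, there are weights $y_i\ge0$, only $O(D/\tau^2)$ of them nonzero, with $\sum B_i\preceq\sum y_iB_i\preceq(1+\tau)\sum B_i$.*

Apply Proposition 2 to the matrices $\pi_l(K(M_l)\oplus1)$ and normalize the weights. This *sparsifies* a design to $O(D/\tau^2)$ sets, with new operator $F'\succeq F/(1+\tau)$.

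### 6.1 Proof of Lemma 1

Write $W_l=W(M_l)$ and $K_l=K(M_l)$.

In mode I, $\mathbb E K_lC_l=K_l\Sigma$, so $\mathbb EZ=\Sigma$. The hypothesis gives $W_l\Sigma W_l\preceq aW_l$. For symmetric $B$,

$$\operatorname{Var}(x^\top W_lBW_lx)=2\operatorname{tr}\big[(BW_l\Sigma W_l)^2\big]\le2a^2\langle B,K_lB\rangle.$$

Therefore $\operatorname{Cov}(\sum_l\pi_lK_lC_l)\preceq2a^2F/b$, which gives the covariance bound. The error bound follows from $\mathbb E\|Z_S-\Sigma_S\|_M^2=\operatorname{tr}(K(M)\operatorname{Cov}Z)$, with $a=2$.

In mode II, $\mathbb EA=I$ and $A,A',x$ are independent, so $\mathbb EZ=\Sigma$. Put $W=W(M)$ and $G=\mathbb E[A^\top WA]$. Then

$$b\,\mathbb E\|Z_S-\Sigma_S\|_M^2\le\mathbb E\big[\|W^{1/2}Ax\|^2\,\|W^{1/2}A'x\|^2\big]=\mathbb E(x^\top Gx)^2\le3(\operatorname{tr}G\Sigma)^2.$$

Finally, $\operatorname{tr}G\Sigma=\operatorname{tr}(W\,\mathbb E[A\Sigma A^\top])$, and

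$$\mathbb E[A\Sigma A^\top]=\Big(1-\frac1h\Big)\Sigma+\frac1hF^{-1}\Big(\sum_l\pi_lW_l\Sigma W_l\Big)F^{-1}\preceq\Sigma+\frac2hF^{-1}.\qquad\square$$

### 6.2 Proof of Theorem 1

**Lemma 2.** *On a calibrated design with at most $2L$ sets, the test uses $O(\omega\ell/\tau^2)$ samples. With probability at least $1-e^{-4\ell}$:*

*(i) every accepted set satisfies $\|\widehat M_S-\Sigma_S\|_{\Sigma_S}\le\tau$;*

*(ii) every set with $\lambda(\Sigma_S)\le8L$ is accepted.*

*Proof.* Each copy of $Z$ uses $O(b)$ samples, which gives the count.

Fix $S$ and $M\succ0$ with $\lambda(M)\le32L$, and put $\rho=\|\Sigma_S-M\|_M$. Then $\operatorname{tr}(M^{-1}\Sigma_S)\le k(1+\rho)$. In mode II we also have $k\le Lk/m$ and $1/h\le4k/m$. So in both modes, Lemma 1 bounds the mean square error by a constant times $\omega(1+\rho)^2/b$. By Markov's inequality, a copy satisfies

$$\|Z_S-\Sigma_S\|_M\le\frac\tau{16}(1+\rho) \tag{4}$$

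with probability at least $3/4$.

Condition on the first $J$ copies. By Hoeffding's inequality, except with probability $NJe^{-J/8}$, every candidate $M\succ0$ with $\lambda(M)\le32L$ satisfies (4) for more than half of the last $J$ copies. Assume this event.

If $M$ is accepted, some copy satisfies both (4) and $\|Z_S-M\|_M\le\tau/4$. Hence $\rho\le\tau/4+\tau(1+\rho)/16$, so $\rho\le\tau/2$. Now (1) gives (i).

For (ii), apply (4) with $M=\Sigma_S$ to the first $J$ copies. Except with probability $N4^{-J}$, each set with $\lambda(\Sigma_S)\le8L$ has a candidate with $\|M-\Sigma_S\|_{\Sigma_S}\le\tau/16$. By (1) and (2), this candidate is positive definite and has $\lambda(M)\le32L$ and $\rho\le\tau/8$. Every copy satisfying (4) is then within $\tau/4$ of $M$ in $\|\cdot\|_M$, so $S$ is accepted.

The two failure probabilities sum to at most $e^{-4\ell}$ when the constant in $J$ is large. $\square$

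**Lemma 3.** *Let $K_0\succ0$, and let $K_1,\dots,K_{L+1}$ be i.i.d. positive semidefinite operators in dimension $D$. Put $H=K_0+K_1+\dots+K_L$. Then $\mathbb P\big(\operatorname{tr}(H^{-1}K_{L+1})>1\big)\le2D/L$.*

*Proof.* The numbers $\operatorname{tr}((H+K_{L+1})^{-1}K_i)$, $1\le i\le L+1$, are exchangeable and sum to at most $D$. So the last one has mean at most $D/L$. It equals $\sum_j\mu_j/(1+\mu_j)$, where the $\mu_j$ are the eigenvalues of $H^{-1}K_{L+1}$. This exceeds $1/2$ whenever $\sum_j\mu_j>1$. Apply Markov's inequality. $\square$

**Progress in one round.** Call a round *good* if $\Sigma_{S_l}/2\preceq M_l\preceq2\Sigma_{S_l}$ for all $l$ and the conclusions of Lemma 2 hold. By Proposition 1, a round is good with conditional probability at least $1-2e^{-4\ell}$. Step 2 uses $O(\omega\ell)$ samples, so the round costs $O(\omega\ell/\tau^2)$.

Let $H=\sum_lK(\Sigma_{S_l})$, summed over the list. Apply Lemma 3, with $K_0$ the contribution of the covering family. In expectation, at most a fraction $2D/L$ of the sets in $\mathcal U$ have $\operatorname{tr}(H^{-1}K(\Sigma_S))>1$.

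In a good round, (2) gives $H\preceq8LF$. All other sets in $\mathcal U$ therefore have $\lambda(\Sigma_S)\le8L$ and are removed. By induction, after $R$ rounds,

$$\mathbb E\big[\,|\mathcal U|\cdot\mathbf 1\{\text{all rounds are good}\}\big]\le N(2D/L)^R. \tag{5}$$

We will use at most $3\ell$ rounds, counting a final test as one. They are all good except with probability $6\ell e^{-4\ell}\le\delta/2$.

**Assembling the estimates.** Suppose that $\|\widehat M_S-\Sigma_S\|_{\Sigma_S}\le\epsilon/4$ for every $S$. Return any $\widehat\Sigma\succ0$ with $\|\widehat\Sigma_S-\widehat M_S\|_{\widehat M_S}\le\epsilon/2$ for all $S$. By (1), $\Sigma$ is such a matrix. Every such matrix has

$$\operatorname{err}_k\le(1+\epsilon/4)\,\epsilon/2+\epsilon/4\le\epsilon.$$

If any step cannot be completed, return $I$.

**Part (b).** Use mode I with $\tau=\epsilon/4$ and $L=\lceil2D(2N/\delta)^{1/R}\rceil$. The right side of (5) is at most $\delta/2$, and the cost is $O(RL\ell/\epsilon^2)$.

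**Part (a).** Use mode I if $m<2k$, and mode II otherwise. In either case, $L=O(D)$ gives $\omega=O((nk/m)^2)$.

Run Algorithm 1 with $L=6D$, $R=\lceil2\ell\rceil$ and $\tau=1/2$. This costs $O(\omega\ell^2)$ samples, and (5) is again at most $\delta/2$. On success, $\Sigma_S/2\preceq\widehat M_S\preceq2\Sigma_S$ for every $k$-set.

Now choose $\pi$ to maximize $\log\det\sum_S\pi_SK(\widehat M_S)$. Differentiating towards the point mass at $S$ gives $\lambda(\widehat M_S)\le D$ for every $S$. Sparsify this design to $O(D)$ sets, losing a factor of at most two. The result is calibrated, and (2) gives $\lambda(\Sigma_S)\le8D$ for all $S$.

One more test, with $L=O(D)$ and $\tau=\epsilon/4$, therefore accepts every set. It costs $O(\omega\ell/\epsilon^2)$ samples. $\square$

### 6.3 Proof of Theorem 2

We repeatedly use the chain rule. The Kullback–Leibler divergence between two laws of the transcript is the expected sum of the divergences of the individual observations, with the expectation taken under the first law.

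**Part (a).** Let $S=\{i\}\cup B$ have size $k$, and put $v=\mathbf 1_B/\sqrt{k-1}$. For $0\le\rho\le1/2$, define

$$\Sigma^\rho=I-(1-\eta^2)vv^\top+\rho\eta\,(e_iv^\top+ve_i^\top). \tag{6}$$

The variables $x_i$ and $v^\top x/\eta$ are standard with correlation $\rho$. The component of $x$ orthogonal to $e_i$ and $v$ is independent of them. Compare the laws of $x_U$ under $\Sigma^0$ and $\Sigma^\rho$:

- If $i\notin U$, they coincide.
- If $B\not\subseteq U$, both covariances tend to $(I-vv^\top)_U\succ0$ as $\eta\to0$, so the divergence tends to zero.
- If $S\subseteq U$, the divergence is at most $C\rho^2$.

The $k$-sparse vector $u=e_i+v/\eta$ has $u^\top\Sigma^\rho u=2(1+\rho)$. For $\rho=3\epsilon$, the procedure therefore distinguishes the two matrices with error probabilities at most $1/3$. By Pinsker's inequality, the divergence of the transcripts is at least $2/9$.

For a passive procedure, some $S$ is contained in at most $T\binom mk/\binom nk$ of the observed sets in expectation. Letting $\eta\to0$ gives the passive bound.

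For Bernoulli sampling, take the $k$ smallest probabilities, whose product is at most $(m/n)^k$. The two matrices in (6) have the same diagonal, so a common rescaling gives both unit diagonal and leaves the loss unchanged.

For an active procedure, use (6) with $|S|=2$ and $\eta=1$. Then $\Sigma^0=I$ does not depend on $S$. Under it, some pair is observed at most $T(m/n)^2$ times in expectation, and the same argument applies.

**A scalar experiment.** In parts (b) and (c) we may assume that every observed set has exactly $k$ elements.

Let $A$ be an $n\times(k-1)$ matrix in which any $k-1$ rows are independent. For each $k$-set $S$, fix a nonzero vector $u_S$ supported on $S$ with $u_S^\top A=0$. Given $E\succeq0$, the *scalar experiment* answers the query $S$ with an independent $N(0,v_S)$ variable, where $v_S=u_S^\top Eu_S$.

**Lemma 4.** *Suppose a procedure as in Theorem 2 exists with $m=k$. Fix a prior on $E$ under which all $v_S>0$ almost surely. Then some procedure for the scalar experiment, with the same numbers of samples and batches, achieves $|\hat v_S-v_S|\le2\epsilon v_S$ for all $S$ with average probability at least $0.6$.*

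*Proof.* Take $\Sigma=AA^\top+\eta E+\eta^2I$. Let $B_S$ be a left inverse of the $k\times(k-1)$ matrix formed by the rows of $A$ in $S$. The vector $(B_Sx_S,\ \eta^{-1/2}u_S^\top x)$ is a known invertible linear image of $x_S$. As $\eta\to0$, its covariance tends to $\operatorname{diag}(I_{k-1},v_S)$.

Simulate $x_S$ by appending an independent $N(0,I_{k-1})$ vector to the scalar answer and inverting this map. Run the given procedure, and return $\hat v_S=u_S^\top\widehat\Sigma u_S/\eta$.

For fixed $E$, the total variation distance between the simulated and true transcripts tends to zero. Also $u_S^\top\Sigma u_S/\eta\to v_S$. So the success probability has lower limit at least $2/3$. By Fatou's lemma, a sufficiently small fixed $\eta$ works. $\square$

**Part (b).** Put $q=\lfloor n/k\rfloor\ge256$, and form $k$ disjoint groups of $q$ variables. A *transversal* is a set with one variable from each group.

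Give every variable in group $g$ the same row of $A$, namely the $g$-th vertex of a regular simplex centered at zero in $\mathbb R^{k-1}$. Complete $A$ arbitrarily and perturb it into general position. Take each $u_S$ to be a unit vector. For transversals, $u_S$ can be made arbitrarily close to $\bar u_S=\mathbf 1_S/\sqrt k$.

For a transversal $S$, let $w_g$ be the indicator of its element in group $g$, minus $1/q$ times the indicator of that group. Set

$$H_S=\frac1k\sum_{g\ne g'}w_gw_{g'}^\top,\qquad\text{so that }\|H_S\|_F\le1.$$

For uniform $S$, the $w_g$ are independent and centered, and each has covariance at most $I/q$ on its group. Hence every unit vector $u$ satisfies

$$\mathbb E_S(u^\top H_Su)^2\le\frac{2}{k^2q^2}\le\frac8{n^2}. \tag{7}$$

Direct computation gives

$$\bar u_S^\top H_S\bar u_S=\Big(1-\frac1k\Big)\Big(1-\frac1q\Big)^2,\qquad \bar u_S^\top H_{S'}\bar u_S\le\Big(\frac{|S\cap S'|}k-\frac1q\Big)^2.$$

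If $|S\cap S'|\le k/2$, the difference is at least $(1-1/q)^2/4>1/5$. Thus, for a small enough perturbation,

$$|S\cap S'|\le k/2\ \Longrightarrow\ u_S^\top(H_S-H_{S'})u_S>1/5. \tag{8}$$

Draw a symmetric matrix $\Delta$ with density proportional to $\exp(-C_1n\|\Delta\|_F^2)$. Choose $C_1$ so that $\|\Delta\|\le1/2$ with probability at least $0.9$. Apply Lemma 4 to $E=I+\Delta$, with the prior conditioned on this event.

For arbitrary $\Delta$, let $P_\Delta$ be the law of the transcript $Y$ when a query $U$ has variance $1+\phi(u_U^\top\Delta u_U)$, where $\phi$ clips to $[-1/2,1/2]$. Under the unconditioned prior, the event

$$\mathcal E=\big\{|\hat v_U-1-u_U^\top\Delta u_U|\le3\epsilon\ \text{ for all } U\big\}$$

has probability at least $0.9\cdot0.6>1/2$.

Put $\alpha=30\epsilon$. Define two laws for $(S,\Delta,Y)$, with $S$ a uniform transversal in both.

- Under $P$, draw $\Delta$ from the prior and $Y\sim P_\Delta$, independently of $S$.
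- Under $Q$, draw $\Delta'$ from the prior and $Y\sim P_{\Delta'}$, independently of $S$. Then set $\Delta=\Delta'+\alpha H_S$.

Work under $Q$ and fix $(\Delta',Y)$. If $\mathcal E$ holds for two transversals $S$ and $S'$, then $\alpha|u_S^\top(H_S-H_{S'})u_S|\le6\epsilon$. By (8), they share more than $k/2$ elements. Hence $Q(\mathcal E)\le2^kq^{-k/2}\le q^{-k/4}$, and data processing gives

$$\mathrm{KL}(P\|Q)\ge\frac k8\log q-\log2\ge\frac k{16}\log q.$$

We now bound this divergence from above. The shift of the prior contributes at most $C_1n\alpha^2$. Given $(S,\Delta)$, the query $U_t$ contributes at most $C\alpha^2(u_{U_t}^\top H_Su_{U_t})^2$, because $\phi$ is 1-Lipschitz and all variances lie in $[1/2,3/2]$. Under $P$ the queries are independent of $S$, so (7) applies. We obtain

$$k\log q\le C\epsilon^2\big(n+T/n^2\big).$$

For $\epsilon\le c/\sqrt n$, the first term on the right can be absorbed into the left side. This proves (b).

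**Part (c).** Again put $q=\lfloor n/k\rfloor$. Choose distinct real numbers $y_1,\dots,y_n$ that include $o_g+jq^{g-1}$ for $1\le g\le k$ and $0\le j<q$, where the $o_g$ are generic offsets with sum zero. Every integer in $[0,q^k)$ then equals $s_S=\sum_{i\in S}y_i$ for some $k$-set $S$.

Let $A$ have rows $(1,y_i,\dots,y_i^{k-2})$, and put $u_S(i)=\prod_{j\in S\setminus\{i\}}(y_i-y_j)^{-1}$ for $i\in S$. The divided difference $\sum_iu_S(i)y_i^p$ equals $0$ for $p\le k-2$, equals $1$ for $p=k-1$, and equals $s_S$ for $p=k$. Taking $E=aa^\top$ with $a_i=y_i^k-\theta y_i^{k-1}$ therefore gives

$$v_S=(s_S-\theta)^2.$$

Let $\theta$ be uniform on $[0,q^k]$, so that $\min_Sv_S\le1$. Apply Lemma 4, and let $\hat\theta=s_S$ for the set $S$ that minimizes $\hat v_S$. Then

$$\mathbb P(|\hat\theta-\theta|\le2)\ge0.6. \tag{9}$$

Put $\gamma=C_2R$, with $C_2$ large, and $\rho_r=q^k(\gamma^2T)^{-r}$. Suppose that $\rho_R\ge\gamma^2$. Define

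$$B_r=\Big\{z\in\mathbb R:\sum_{t\in\text{batch }r}(z-s_{U_t})^{-2}>\rho_r^{-2}\Big\}\quad(r\le R),\qquad B_{R+1}=[\hat\theta-2,\hat\theta+2].$$

The set $B_r$ is determined by the first $r-1$ batches and the internal randomness. For $r\le R$, its indicator is at most $\sum_t\min\{1,\rho_r^2/(z-s_{U_t})^2\}$, whose integral is at most $4T\rho_r$. Thus, for every $r\le R+1$, its length satisfies $|B_r|\le4\rho_{r-1}/\gamma^2$.

Let $\mathcal A_r$ be the event that $r$ is the first index with $\theta\in B_r$. Draw $\xi$ uniformly from $[0,\rho_{r-1}/\gamma]$, and compare answers generated with parameter $\theta$ to answers generated with $\theta+\xi$. In both experiments, run the first $r-1$ batches, but halt before any batch $j$ for which $\theta\in B_j$. The event $\mathcal A_r$ is determined by $\theta$ and this halted transcript.

Every query that is answered has $|\theta-s_{U_t}|\ge\rho_{r-1}\ge2\xi$. Its divergence is therefore at most $C\xi^2/(\theta-s_{U_t})^2$. The total divergence is at most $C\xi^2\sum_{j<r}\rho_j^{-2}\le C'/\gamma^2$. By Pinsker's inequality, the probabilities of $\mathcal A_r$ in the two experiments differ by at most $C/\gamma$.

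In the second experiment, put $\theta'=\theta+\xi\in[0,2q^k]$. The probability of $\mathcal A_r$ is at most the probability that $\theta\in B_r$ without halting, which is at most

$$\frac{\gamma}{q^k\rho_{r-1}}\int_0^{2q^k}\mathbb E_{\theta'}|B_r|\,d\theta'\le\frac8\gamma.$$

Summing over $r$ gives $\mathbb P(\theta\in B_{R+1})\le C(R+1)/\gamma$. For large $C_2$, this contradicts (9). Hence $\rho_R<\gamma^2$, that is,

$$T>q^{k/R}\gamma^{-2-2/R}\ge c\,q^{k/R}/R^2.\qquad\square$$

### 6.4 Proof of Theorem 3

**Part (a).** We may assume that $|U_t|=m$ and that the risk at $\Sigma$ is finite. Under $\Sigma$, the vectors $\Sigma_{U_t}^{-1/2}x^{(t)}_{U_t}$ are i.i.d. standard Gaussian. The likelihood ratio is therefore differentiable in $L^2$ at $\Sigma$, and the Cramér–Rao inequality applies.

The score is the martingale sum $\frac12\sum_tK(\Sigma_{U_t})(x^{(t)}x^{(t)\top}-\Sigma)$. Its covariance is $\frac T2\sum_S\pi_SK(\Sigma_S)$, where $\pi_S=T^{-1}\sum_t\mathbb P(U_t=S)$. Taking the trace of the inverse proves (a).

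**Part (b).** It suffices to obtain a factor $1+C\epsilon$. Take $\delta=(\epsilon/n)^{C_3}$, with $C_3$ large. Then $\ell=O(m\log(n/\epsilon))$.

*Choosing the sets.* Run Theorem 1(a) with $k=m$, and solve (3) for its output. Sparsify the solution with $\tau=\epsilon$. Mix it, with weight $\epsilon$, with the uniform distribution on the covering family. This gives a distribution $\pi$ on $O(n^2/\epsilon^2)$ sets. Put $F_\Sigma=\sum_l\pi_lK(\Sigma_{S_l})$.

If the first run succeeds, every operator $K(\Sigma_S)$ is estimated within a factor $1+C\epsilon$. Then $2\operatorname{tr}F_\Sigma^{-1}\le(1+C\epsilon)V_m(\Sigma)$.

In all cases, the covering family gives $F_\Sigma\succeq\epsilon n^{-2}\|\Sigma\|^{-2}I$. Moreover, $W(\Sigma_S)\preceq\Sigma^{-1}$ implies $V_m(\Sigma)\ge V_n(\Sigma)\ge2\|\Sigma\|^2$. So $2\operatorname{tr}F_\Sigma^{-1}\le n^4V_m(\Sigma)/\epsilon$ always holds. By the choice of $\delta$,

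$$2\,\mathbb E\operatorname{tr}F_\Sigma^{-1}\le(1+C\epsilon)V_m(\Sigma). \tag{10}$$

*Choosing the matrices.* Let $M_l$ be the sample covariance of $s=\lceil C\ell/\epsilon^2\rceil$ fresh observations of $S_l$. Put $G_l=\Sigma_{S_l}^{-1/2}M_l\Sigma_{S_l}^{-1/2}$. Let $a_-$ and $a_+$ be the smallest and largest eigenvalues among all the $G_l$.

Condition on $\pi$. Proposition 1 gives $a_+/a_-\le1+C\epsilon$, except with probability $\delta$.

To control the exceptional event, note that $a_+\le\sum_l\operatorname{tr}G_l$ and $1/a_-\le\sum_l\operatorname{tr}G_l^{-1}$. The diagonal entries in these sums have laws $\chi_s^2/s$ and $s/\chi^2_{s-m+1}$, whose eighth moments are bounded. Hence $\mathbb E[(a_+/a_-)^4\mid\pi]\le(n/\epsilon)^C$, with $C$ independent of $C_3$. By Cauchy–Schwarz,

$$\mathbb E\big[(a_+/a_-)^2\mid\pi\big]\le1+C\epsilon. \tag{11}$$

*Estimating.* These stages cost $O(n^2\ell^2/\epsilon^4)$ samples, which leaves enough to compute the mode I estimator with $b\ge(1-\epsilon)T$. It is unbiased conditionally on the earlier stages. Since $F\succeq a_+^{-2}F_\Sigma$, Lemma 1 bounds its conditional risk by

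$$\frac2b\Big(\frac{a_+}{a_-}\Big)^2\operatorname{tr}F_\Sigma^{-1}.$$

Combining (10) and (11) finishes the proof. $\square$

### 6.5 Proof of Theorem 4

**Parts (a) and (c).** Use (6) with $k=d+1$ and $\rho\in\{0,2\kappa\}$. The precision matrix is

$$I-e_ie_i^\top-vv^\top+\frac{e_ie_i^\top-\rho\eta^{-1}(e_iv^\top+ve_i^\top)+\eta^{-2}vv^\top}{1-\rho^2}.$$

As $\eta\to0$, the normalized edge strengths tend to $1$ inside $B$, and to $\rho$ between $i$ and $B$. For small $\eta$, both models belong to $\mathcal G(d,\kappa)$, and their graphs differ.

If $m\le d$, no observed set contains $S$. The divergence of the transcripts then tends to zero for every fixed $T$, which proves (a). The bounds in (c) follow exactly as in Theorem 2(a), with the empty graph and a single edge used for active procedures.

**Part (b).** We use best subset regression, as in [8]. Apply Theorem 1(a) with $(k,\epsilon)=(d+1,\kappa^2/40)$, or with $(k,\epsilon)=(2d+1,\kappa/10)$ if $m\ge2d+1$. Assume that it succeeds.

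Fix a vertex $i$, with neighborhood $\mathcal N$. For $|B|\le d$ and $i\notin B$, let $\hat v(B)$ be the minimum of $u^\top\widehat\Sigma u$ over vectors $u$ supported on $B\cup\{i\}$ with $u_i=1$.

Put $u^*=\Theta e_i/\Theta_{ii}$, which is supported on $\mathcal N\cup\{i\}$. Let $\sigma^2=u^{*\top}\Sigma u^*=1/\Theta_{ii}$ and $\hat\sigma^2=u^{*\top}\widehat\Sigma u^*$. Then $0.9\sigma^2\le\hat\sigma^2\le1.1\sigma^2$.

Write $u=u^*+w$, and define $z\ge0$ by $w^\top\Sigma w=z^2\sigma^2$. Since $w_i=0$, we have $w^\top\Sigma u^*=0$. If $B$ omits a neighbor $j$, then $w_j=-\Theta_{ij}/\Theta_{ii}$. In that case $w^\top\Sigma w\ge w_j^2/\Theta_{jj}$ gives $z\ge\kappa$.

Consider $(u^\top\widehat\Sigma u-\hat\sigma^2)/\sigma^2$. With the first choice of parameters, it is at least $(1-\epsilon)z^2-2\epsilon$. With the second, $u^*$ and $w$ are supported in a common $k$-set, so it is at least $(1-\epsilon)z^2-2\epsilon z$. In both cases,

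$$u^\top\widehat\Sigma u\ge\hat\sigma^2+(0.7z^2-0.05\kappa^2)\sigma^2.$$

It follows that:

- every $B$ has $\hat v(B)\ge(1-\kappa^2/18)\hat\sigma^2$;
- every $B\supseteq\mathcal N$ has $\hat v(B)\le\hat\sigma^2$;
- every $B\not\supseteq\mathcal N$ has $\hat v(B)\ge(1+\kappa^2/2)\hat\sigma^2$.

Hence $\mathcal N$ is the smallest set $B$ with $\hat v(B)\le(1+\kappa^2/4)\min_{B'}\hat v(B')$. $\square$

## 7. Conclusion

Active sub-sampling learns every marginal that fits within the observation budget from polynomially many samples, however ill-conditioned the covariance matrix is. Passive sub-sampling needs exponentially many, and for $m=k$ the exponent decreases in proportion to the reciprocal of the number of batches. The same algorithm yields a nearly minimum variance unbiased procedure and the exact budget threshold for graphical model selection.

Two limitations remain. Outside the range of Theorem 2(b), our upper and lower bounds differ by a factor polynomial in $k$ and $\log n$. The algorithm also enumerates all $k$-sets, so its savings are in samples and not in computation.
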